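# Long Pauses in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In the linear free-responding model of Norman (1964, 1966), an organism is described by the distribution of its next interresponse time (IRT). An IRT of length $t$ is reinforced with probability $u(t)$. The distribution then moves a fraction $\theta_1$ (after reinforcement) or $\theta_0$ (after non-reinforcement) of the way toward a target. After reinforcement, a proportion $\alpha$ of the target consists of imperfect copies of the IRT just emitted. Norman proved that there is an asymptotic IRT distribution $I$. He expanded it in a Neumann series, with an error term, under a restriction on $\alpha$ that he defended on intuitive grounds.

Most of his comparisons with data concern the mean IRT. But his copying errors are multiplicative, and a copy can be copied in turn, so pauses of any length can be built up. *Can a schedule exploit this to make the mean IRT infinite? If not, how near can it come?* The quantity to be determined is the moment index

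$$\kappa=\sup\Big\{s:\int t^s\,dI(t)<\infty\Big\}.$$

I assume that copies are unbiased and lie within a bounded ratio of the original, and that the other components of the targets have positive densities and all moments. The answer has three parts.

1. For every schedule in Norman's class, $\kappa>1$, so the mean is finite. All moments are finite if and only if $u(\infty)=0$ (Theorem 1).

For the other two parts, let $\theta_1\to0$ with $\theta_0/\theta_1$ fixed, and let $u$ be nondecreasing with $u(\infty)>0$ and $u(\infty)-u(t)=O(1/t)$.

2. If Norman's series, without its error term, yields a probability distribution within his restriction, then $\kappa$ tends to an explicit limit greater than 1 (Theorem 2).

3. If the series, evaluated on the boundary of the restriction, falls short of unit mass by $m>0$, then
$$\kappa=1+\exp\Big[-(\pi+o(1))\sqrt{\frac{2dm}{\alpha\theta_1}}\ \Big],$$
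where $-d$ is the mean logarithmic copying error (Theorem 3).

The third case includes all sufficiently lean random-interval schedules, and all sufficiently demanding schedules of differential reinforcement of low rates (DRL), provided $\alpha u(\infty)>\theta_0/\theta_1$. Thus, on an open set of parameters, slow learning brings the organism extraordinarily near to an infinite mean IRT.

It is well known that random multiplication produces heavy tails (Kesten, 1973). The results closest to ours concern products that are restarted at random, with independent factors (Manrubia and Zanette, 1999) or with factors and restarts governed by a finite Markov chain (Beare and Toda, 2022). The exponent is then the point at which a spectral radius equals one, and Lemma 1 below is a criterion of this type. Exponents near one have been obtained by balancing growth against restarts, or by means of a low reflecting barrier (Gabaix, 1999). Here the restart rate is regulated by the process's own measure-valued state, and the work lies in estimating the spectral radius. I know of no earlier study of the tail of $I$, and of no earlier law of the form in part 3.

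## CHAPTER I

### Assumptions; An Exact Recursion; A Criterion for Moments

Write $\mu(f)$ for $\int f\,d\mu$. The *state* $\mu_n$, $n\ge0$, is the conditional distribution of the IRT $t_n$. The reinforcement indicator $k_n$ equals 1 with probability $u(t_n)$, and

$$\mu_{n+1}=(1-\theta_{k_n})\mu_n+\theta_{k_n}K_{k_n}(t_n,\cdot),\tag{1}$$

$$K_0(t,\cdot)=F_0,\qquad K_1(t,\cdot)=(1-\alpha)F_1+\alpha L(t,\cdot).$$

Here $L(t,\cdot)$ is the distribution of $tZ$. We assume throughout:

(i) $0<\theta_0<\theta_1<1$ and $0<\alpha<1$.

(ii) $F_0$ and $F_1$ have positive densities on $(0,\infty)$ and finite moments of all positive orders.

(iii) $Z$ has a density, $EZ=1$, and $|\log Z|\le B$ for a constant $B$.

(iv) $u$ is piecewise continuous and of bounded variation.

Norman's exponential $F_0$, gamma $F_1$, and uniform $Z$ satisfy these assumptions, and (iv) defines his class of schedules. We use one of his results (1964, Theorem 3, with the erratum): the distribution function of $t_n$ converges uniformly to a limit $I$ that does not depend on $\mu_0$. Its proof makes no use of smoothness of $L$. Starting from $F_0$ shows that $I$ is continuous.

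Put
$$\theta=\theta_1,\quad \zeta=\theta_0/\theta_1,\quad q=u(\infty),\quad \Lambda=\alpha q,\quad \varphi(s)=EZ^s,\quad d=-E\log Z .$$
The function $\varphi$ is strictly convex, with $\varphi(0)=\varphi(1)=1$. Hence $d>0$, $\varphi'(1)>0$, and $\varphi$ increases to infinity on $[1,\infty)$.

We now admit $\infty$ as an IRT. It is reinforced with probability $q$, and its copies are infinite. States are henceforth distributions on $(0,\infty]$, and $z_n=\mu_n\{\infty\}$.

Let $\mu^t$ be the state that follows $\mu$ when $t$ is reinforced. For $F\ge0$ define
$$VF(\mu,t)=E_\mu[(1-\theta_{k_0})F(\mu_1,t)]+\alpha\theta\,u(t)\,EF(\mu^t,tZ).$$
Let $\phi_n$ be $\theta_0F_0$ if $k_n=0$ and $(1-\alpha)\theta F_1$ if $k_n=1$. Then
$$\mu_{n+1}=(1-\theta_{k_n})\mu_n+k_n\alpha\theta L(t_n,\cdot)+\phi_n .$$
Integrating $F(\mu_{n+1},\cdot)$ against these three terms gives

$$EF(\mu_{n+1},t_{n+1})=E\,VF(\mu_n,t_n)+E\int F(\mu_{n+1},t)\,\phi_n(dt).\tag{2}$$

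Unlike the recursion for the IRT alone, this has no error term.$^1$ For a function $f$ of the IRT, expansion of $V^n$ gives

$$V^nf(\mu,t)=\sum_{J\subset\{0,\dots,n-1\}}(\alpha\theta)^{g}\,E\big[\Pi_J\,u(v_0)\cdots u(v_{g-1})f(v_g)\big].\tag{3}$$

Here $g=|J|$, the $Z_l$ are independent copies of $Z$, and
$$v_l=tZ_1\cdots Z_l,\qquad \Pi_J=\prod_{i<n,\ i\notin J}(1-\theta_{k_i}).$$
The last product refers to a *forced process*. This starts at $\mu$ and obeys (1), except that at the successive times in $J$ the IRT's $v_0,\dots,v_{g-1}$ are imposed and reinforced.

Write $\Pi_J^\infty$ when all the imposed IRT's are infinite, and put
$$A_n(\mu,w)=\sum_J(\Lambda\theta w)^{|J|}E\,\Pi_J^\infty .$$
Then $A_n=V_w^n1$ for the positive operator
$$V_w\Psi(\mu)=E_\mu[(1-\theta_{k_0})\Psi(\mu_1)]+\Lambda\theta w\,\Psi(\mu^\infty).$$
Applying (2) to functions $\Psi(\mu)1_{\{t=\infty\}}$ gives

$$E_\mu z_n=z_0\,A_n(\mu,1).\tag{4}$$

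**Lemma 1.** *Let $s\ge1$ and $w=\varphi(s)$.*

*(a) If $\sup_\mu A_n(\mu,w)<1$ for some $n$, then $\kappa\ge s$.*

*(b) If $\inf_\mu A_n(\mu,w)>1$ for some $n$, then $\kappa\le s$.*

**Proof.** Fix $n$. In (3), every IRT that descends by copying from an imposed one is at least $te^{-2nB}$. So the forced process can be coupled to the one with infinite imposed IRT's in such a way that all the $k_i$ agree, except with probability at most
$$n\sup\{|u(v)-q|:v\ge te^{-2nB}\}.$$
Therefore, as $t\to\infty$, uniformly in $\mu$ and the $Z_l$,

$$u(v_0)\cdots u(v_{g-1})\,E[\Pi_J\mid Z_1,\dots,Z_g]-q^gE\,\Pi_J^\infty\to0 .\tag{5}$$

(a) Let $f(t)=t^s$. By (3) and (5), at finite $t$ we have $V^if\le Cf$ for $i\le n$, and $V^nf\le af+C$ with $a<1$. Start from $F_0$ and iterate (2). By (ii),
$$Et_{j+n}^s\le a\,Et_j^s+C'.$$
These moments are therefore bounded, and Fatou's lemma gives $I(f)<\infty$.

(b) When the distribution of $Z$ is weighted by $Z^s/w$, the mean of $\log Z$ becomes positive. Hence
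$$c_0=\inf_g w^{-g}E[(Z_1\cdots Z_g)^s;\ Z_1\cdots Z_g\ge1]>0.$$
Since $\inf_\mu A_n$ is supermultiplicative in $n$, we may suppose that it exceeds $3/c_0$. Let $f_x(t)=t^s1_{[t_*,x]}(t)$. If $t_*$ is large, (3) and (5) give $V^nf_{xe^{nB}}\ge2f_x$ for all $x$. Iterating (2) and passing to the limit, we obtain
$$I(f_{xe^{nB}})\ge2I(f_x).$$
Finally, $I(f_{2t_*})>0$ because $\mu_{j+1}\ge\phi_j$. Thus $\int t^s dI=\infty$. Q.E.D.

## CHAPTER II

### Finiteness of the Mean IRT

By (4) and Lemma 1, the distance of $\kappa$ from 1 depends on how fast the organism gives up infinite IRT's.

**Lemma 2.** *Suppose that from every state the probability of reaching $z\le\theta_0/16$ within $H$ responses is at least $\varpi>0$. Then $\kappa\ge s$ whenever $s\ge1$ and $\log\varphi(s)<\varpi\theta_0/(4H)$.*

**Proof.** Let $\Xi_n=\min(1,\sqrt{4z_n/\theta_0})$. A finite IRT multiplies $z$ by at most $1-\theta_0$. So if $\Xi_0<1$,
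$$E\,\Xi_1\le\sqrt{1-\theta_0}\;\Xi_0+z_0\le(1-\theta_0/4)\,\Xi_0.$$
In particular $\Xi$ is a supermartingale. If $\Xi_0=1$, the hypothesis and optional stopping give $E\,\Xi_H\le1-\varpi/2$. In both cases $E\,\Xi_H\le(1-\varpi\theta_0/4)\,\Xi_0$. With $a=\varpi\theta_0/(4H)$, it follows that $Ez_n\le E\,\Xi_n\le2e^{-an}$ from every state.

Classify the sets $J$ by their first element. Since $\mu^\infty\{\infty\}\ge\alpha\theta$, equation (4) gives
$$A_n(\mu,1)\le(1-\theta_0)^n+\sum_{j<n}(1-\theta_0)^j\,2e^{-a(n-j-1)}\le C(n+1)e^{-an}.$$
For $w\ge1$ we have $A_n(\mu,w)\le w^nA_n(\mu,1)$. Now apply Lemma 1(a). Q.E.D.

**Theorem 1.** *Under (i)–(iv), $\kappa>1$. Moreover, $\kappa=\infty$ if and only if $q=0$.*

**Proof.** After one response, $1-z\ge\min(\theta_0,(1-\alpha)\theta)$. A run of finite IRT's of any given length therefore has probability bounded away from zero. A long enough run reduces $z$ to $\theta_0/16$, so Lemma 2 gives $\kappa>1$.

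If $q=0$, then $A_1\le1-\theta_0$ for every $w$. If $q>0$, then $A_1\ge\Lambda\theta w>1$ for large $w$. Lemma 1 completes the proof. Q.E.D.

## CHAPTER III

### Slow Learning; The Two Cases

From now on $\theta\to0$, while $\zeta,\alpha,F_0,F_1,Z$ and $u$ are fixed. We also assume:

(v) $u$ is nondecreasing, $q>0$, and $q-u(t)=O(1/t)$.

The letters $c$ and $C$ denote positive constants that do not depend on $\theta$, the time, or the state. Estimates are asserted for sufficiently small $\theta$.

Let $Qf=(u/q)Lf$. For $0\le p\le1$ put
$$\lambda_p=\zeta(1-p)+p,\qquad \sigma_p=\zeta(1-p)F_0+(1-\alpha)pF_1,$$

$$\nu_p=\frac1{\lambda_p}\sum_{k\ge0}\Big(\frac{\Lambda}{\lambda_p}\Big)^k\sigma_pQ^k .\tag{6}$$

This is Norman's series (1964, equation (22)) without its error term, $p$ being the probability of reinforcement. His restriction (21) reads $\lambda_p>\Lambda$. We distinguish two cases.

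**Case A.** For some $p$, $\lambda_p>\Lambda$ and $\nu_p(1)=1$. We put $m=0$.

**Case B.** $\Lambda>\zeta$, and at the value $p=(\Lambda-\zeta)/(1-\zeta)$, for which $\lambda_p=\Lambda$, the missing mass $m=1-\nu_p(1)$ is positive.$^2$

These cases omit only the borderline where the mass in Case B is exactly 1. Indeed, $\nu_0(1)>1\ge\nu_1(1)$, and $\nu_p(1)$ is continuous where $\lambda_p>\Lambda$ and lower semicontinuous at the boundary.

**Theorem 2.** *Under (i)–(v), in Case A, $\varphi(\kappa)\to\lambda_p/\Lambda>1$ as $\theta\to0$.*

**Theorem 3.** *Under (i)–(v), in Case B,*
$$\lim_{\theta\to0}\sqrt\theta\,\log\frac1{\kappa-1}=\chi,\qquad\text{where }\ \chi=\pi\sqrt{\frac{2dm}{\alpha}} .$$
*The mean IRT, though finite, is at least $c/\theta$.*

Here is the idea of Theorem 3; this paragraph is not part of the proof. In Case B the infinite IRT's settle at mass $m$ and behave like a population of size $m/(\alpha\theta)$. A finite IRT of length $e^y$ appears with probability about $e^{-y}$. For $T=y/d$ generations of copying, its descendants are reinforced as often as infinite IRT's. They displace the latter by chance within that time with probability about $\exp[-\pi^2m/(2\alpha\theta T)]$. The best choice of $y$ makes the product of these probabilities $e^{-\chi/\sqrt\theta}$.

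Chapter IV carries out this plan. Chapter V shows that no other route, including a relay of many finite families, is cheaper. The rest of this chapter supplies the tools and proves Theorem 2.

Drop the subscript $p$, and define
$$Nf=\zeta(1-u)F_0(f)+(1-\alpha)uF_1(f),\qquad M=\Lambda Q+N,$$
$$P_r=e^{r(M-\lambda)},\qquad \mu^*=\nu+m\delta_\infty .$$
Taking total masses in $\lambda\nu=\sigma+\Lambda\nu Q$ gives $\mu^*(u)=p$. Hence $\mu^*N=\sigma$ and $\mu^*M=\lambda\mu^*$, so $\mu^*P_r=\mu^*$.

If $u$ is constant, then $p=q$ and Case A obtains. Moreover $A_n=(1-\theta\lambda+\Lambda\theta w)^n$, so Lemma 1 gives

$$\varphi(\kappa)=\lambda/\Lambda\quad\text{for every }\theta .\tag{7}$$

We may therefore suppose $u$ nonconstant. Then $0<F_i(u)<1$ and $0<p<1$, so $F_i\le C\nu$. Put
$$n_*=\lceil\theta^{-1}\log^3(1/\theta)\rceil,\quad R=n_*\theta,\quad h(t)=\min(1,\theta t),\quad h^+(t)=1_{\{t>\theta^{-2}\}} .$$
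Norms are suprema over $(0,\infty]$.

**Lemma 3.** *(a) There is a constant $C_0$ such that $P_r1\le C_0$ for all $r$.*

*(b) In Case A, $P_r1\ge c$ for all $r$.*

*(c) In Case B, $F_1P_r1\to0$ and $P_r1(\infty)\to1/m$ as $r\to\infty$. Also $\|P_R(h-m)\|$ and $\|P_R(h^+-m)\|$ tend to 0 with $\theta$.*

**Proof.** Let $U_r=e^{r(\Lambda Q-\lambda)}$, so that

$$P_r=U_r+\int_0^rU_{r-v}NP_v\,dv.\tag{8}$$

Put $D(r)=(F_0+F_1)P_r1$. This is bounded, since $F_i\le C\mu^*$. We have $F_0M\ge cF_1$, $F_1M\ge cF_0$ and $M1\le1$, and $M$ commutes with $P_r$. So $F_0P_r1$ and $F_1P_r1$ are within constant factors of each other, and
$$cD(r)\le NP_r1\le D(r).$$

In Case A, $\|U_r\|\le e^{-(\lambda-\Lambda)r}$, and (8) gives (a). It also gives
$$1=\mu^*P_r1\le e^{-(\lambda-\Lambda)r}+\int_0^re^{-(\lambda-\Lambda)(r-v)}D(v)\,dv .$$
Both $P_r$ and $U_r$ dominate $e^{-r}$ times the identity. Thus $D(v)\le\min(C,e^{r-v}D(r))$ for $v\le r$, and the last display forces $\inf D>0$. Now (8) gives (b).

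In Case B, (8) evaluated at $\infty$ gives
$$1\ge mP_r1(\infty)\ge cm\int_0^rD(v)\,dv .$$
So $D$ is integrable, and (a) follows from (8) and $\|U_r\|\le1$.

The operator $U_r$ is now a Poisson mixture of the $Q^k$, and $\nu Q^k1\to0$ because (6) converges. By (8) and dominated convergence, $\nu P_r1\to0$. Since $F_1\le C\nu$ and $\mu^*P_r1=1$, this proves the first two assertions of (c).

Next, for every $t$,
$$Q^k(1-h^+)(t)\le Ck^{-1/2}\log(1/\theta)+(1-c)^{\min(k,\,c\log(1/\theta))}.$$
The first term bounds the probability that $v_k\in[\theta,\theta^{-2}]$, by the Berry–Esseen theorem. The second covers $v_k<\theta$. In that event the last $\min(k,\lfloor\log(1/\theta)/2B\rfloor)$ factors $u(v_l)/q$ have $v_l\le\sqrt\theta$, and $u(0+)<q$.

Let $f$ be $h-m$ or $h^+-m$, and fix $v$. The function $NP_vf$ is an affine function of $u$ with bounded coefficients. So if $g$ is $f$ or $NP_vf$, the preceding estimate gives
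$$\|U_{R-v}g-g(\infty)U_{R-v}1\|\to0.$$
Also $\|U_{R-v}1-U_R1\|\to0$, since the two Poisson distributions merge in total variation. As $D$ is integrable, dominated convergence in (8) yields
$$\|P_Rf-P_Rf(\infty)\,U_R1\|\to0 .$$
Integrate against $\mu^*$. We have $\mu^*P_Rf=\mu^*(f)\to0$ and $\mu^*U_R1\ge m$. Hence $P_Rf(\infty)\to0$, and so $\|P_Rf\|\to0$. Q.E.D.

**Lemma 4.** *Consider a forced process with any initial state, any set $J$ (possibly empty), and any imposed values. Let*
$$\Gamma_n=e^{-n\theta\lambda}\prod_{i<n}(1-\theta_{k_i})^{-1}.$$

*(a) $E\,\Gamma_n\le C_0\exp(C\theta^2n+C\theta|J|)$.*

*(b) If $n\le n_*$, $|J|\le R$ and $\|f\|\le1$, then*
$$\Pr\big(|\Gamma_n\mu_n(f)-\mu_0P_{n\theta}f|>\theta^{1/10}\big)\le\exp(-\theta^{-3/4}).$$

**Proof.** By (1),
$$\Gamma_{j+1}\mu_{j+1}=e^{-\theta\lambda}\,\Gamma_j\Big(\mu_j+\frac{\theta_{k_j}}{1-\theta_{k_j}}K_{k_j}(t_j,\cdot)\Big).$$
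At an unforced step the conditional mean of the right side is $\Gamma_j(\mu_jP_\theta+O(\theta^2))$, in total variation. Put $Y_j=\Gamma_j\mu_jP_{(n-j)\theta}f$. By Lemma 3(a), every increment of $Y$ is at most $C\theta\Gamma_j$ in absolute value. At unforced steps its conditional mean is at most $C\theta^2\Gamma_j$ in absolute value. With $f=1$ this gives
$$E\,\Gamma_n\le C_0+C\sum_{j<n}(\theta^2+\theta1_{\{j\in J\}})E\,\Gamma_j ,$$
and Gronwall's inequality proves (a).

For (b), stop when $\Gamma_j$ first exceeds $2C_0$. The total drift of the stopped $Y$ is $O(\theta R)$. By Azuma's inequality, its final and initial values differ by more than $\theta^{1/10}$ with probability at most $2\exp(-c\theta^{-4/5}/R)$. Stopping at a time $n'\le n$ is itself such a deviation, for the function 1 and the horizon $n'$. Summing these probabilities proves (b). Q.E.D.

By Jensen's inequality and Lemma 4(a), whatever the imposed values,

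$$E\,\Pi_J\ge C_0^{-1}\exp(-n\theta\lambda-C\theta^2n-C\theta|J|).\tag{9}$$

**Proof of Theorem 2.** Fix $w\ge1$. If $\Lambda w>\lambda$, then (9) gives
$$\inf_\mu A_n\ge C_0^{-1}\big[e^{-\theta\lambda-C\theta^2}(1+\Lambda\theta we^{-C\theta})\big]^n,$$
which tends to infinity with $n$ when $\theta$ is small.

If $\Lambda w<\lambda$, take $n=\lceil r/\theta\rceil$ with $r$ fixed. Lemmas 3(b) and 4(b) give $E\,\Pi_J^\infty\le Ce^{-\lambda r}+o(1)$ for $|J|\le R$, with $C$ independent of $r$. So
$$\sup_\mu A_n\le(Ce^{-\lambda r}+o(1))\,e^{\Lambda w(r+1)}+\sum_{g>R}\frac{(\Lambda w(r+1))^g}{g!}.$$
This is less than 1 if $r$ is large and $\theta$ is small. Lemma 1 completes the proof. Q.E.D.

## CHAPTER IV

### Displacement of the Infinite IRT's; The Lower Bound for $\kappa-1$

In this chapter and the next, Case B obtains. Thus $\lambda=\Lambda$ and $P_r1_{\{\infty\}}=1_{\{\infty\}}$.

**Lemma 5.** *Fix $\epsilon>0$, and let $y\sqrt\theta$ be a positive constant. There is an $n\le\theta^{-2}$ such that, from every state,*
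$$\Pr(e^y\le t_n<\infty,\ k_n=1)\ge e^{-(1+\epsilon)y}.$$
*Furthermore, $\int t\,dI\ge c/\theta$.*

**Proof.** By (3) and (9), for $f\ge0$,

$$V^if(\mu,t)\ge C_0^{-1}e^{-i\theta\Lambda-C\theta^2i}\sum_g\binom ig(\Lambda\theta e^{-C\theta})^gQ^gf(t).\tag{10}$$

Let $\tilde E$ refer to factors whose distribution is weighted by $Z$, and let $S_l=\log(Z_1\cdots Z_l)$. Then
$$Q^gf(t)=\tilde E\Big[e^{-S_g}f(te^{S_g})\prod_{l<g}\frac{u(te^{S_l})}q\Big].$$
Under this weighting $S_l/l\to\varphi'(1)>0$ almost surely. By (v) there is a $t_*\ge1$ such that, for $t\ge t_*$, the infinite product is at least $1/2$ with probability at least $1/2$.

Take $f=u\,1_{[e^y,\infty)}$ and $g=\lceil(1+\epsilon/4)y/\varphi'(1)\rceil$. With probability tending to one, $y\le S_g\le(1+\epsilon/2)y$. So $Q^gf\ge ce^{-(1+\epsilon/2)y}$ on $[t_*,\infty)$. For $i=\lceil g/(\Lambda\theta)\rceil$, the coefficient of $Q^gf$ in (10) is $e^{-o(y)}$, by Stirling's formula. Since $\mu_1[t_*,\infty)\ge c\theta$, equation (2) proves the first claim with $n=i+1$.

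Now take $f(t)=\min(t,\,2t_*e^{B/\theta^2})$. On $[t_*,2t_*]$ we have $Q^gf\ge1/4$ for $g\le\theta^{-2}$. Hence (10) gives $V^if\ge c$ there for $i\le\theta^{-2}$. When (2) is iterated, the measures $\phi_j$ therefore contribute at least $\theta^{-2}$ terms, each at least $c\theta$. As $f$ is bounded and continuous, $I(f)\ge c/\theta$. Q.E.D.

**Lemma 6.** *Let $\ell_0/\theta$ and $T\sqrt\theta$ be positive constants. Let $\ell_1,\dots,\ell_r\ge\ell_0$ be numbers with sum at least $T$. Suppose that $\theta^2\le x_0\le1$ and*
$$x_i=e^{-\ell_i}x_{i-1}+(1-e^{-\ell_i})\,\xi_i,$$
*where, given the past, $\xi_i$ is 1 with probability $x_{i-1}$ and 0 otherwise. Then, uniformly over such sequences,*
$$\Pr(1-x_r\le\theta^{3/4})\ge\exp\Big[-(1+o(1))\frac{\pi^2}{2\ell_0T}\Big].$$

**Proof.**$^3$ By the binomial theorem, $E[x_i^j\mid x_{i-1}=x]=Ex^{j'}$. Here $j'=j-(b-1)_+$, and $b$ is binomial with parameters $j$ and $\eta=1-e^{-\ell_i}$.

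Put $j_*=\lceil\theta^{-4/3}\rceil$, and run the decreasing chain $j\to j'$ from $j_*$, taking the steps in reverse order. Then
$$Ex_r^{j_*}\ge x_0\Pr(\text{the chain reaches }1).$$
The same identity shows that $E[x_r^{j_*}\mid x_i=x]$ is convex in $x$.

If one step is split into two of the same total length, its outcome keeps its mean and lies between the two original outcomes. So splitting does not increase $Ex_r^{j_*}$. In bounding this moment below, we may therefore assume that $\ell_0\le\ell_i\le2\ell_0$.

In a step of length $\ell$, the chain stays at $j+1$ with probability
$$(1-\eta)^j(1+j\eta)\le e^{-j\ell}(1+j\ell)\le\exp\Big(-\frac{j^2\ell^2}{2(1+j\ell)}\Big)\le e^{-\ell/a_j},$$
where $a_j=2/(j^2\ell_0)+2/j$. Thus, given the past, the total length spent at $j+1$ is stochastically at most $a_je_j+2\ell_0$, where the $e_j$ are independent unit exponentials. Hence
$$Ex_r^{j_*}\ge\theta^2\Pr\Big(\sum_{j<j_*}a_je_j\le T-2j_*\ell_0\Big).$$

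Here $j_*\ell_0=o(T)$. The event $\sum_{j<j_*}2e_j/j\le\log^2(1/\theta)$ has probability tending to one. By Harris's (1960) inequality, it is positively correlated with every other decreasing event in the $e_j$.

For the remaining sum we use a classical formula (see Biane, Pitman, and Yor, 2001):
$$\Pr\Big(\sum_{j\ge1}\frac{e_j}{j^2}\le v\Big)=\sum_{i\in\mathbb Z}(-1)^ie^{-i^2v}=\sqrt{\frac\pi v}\sum_{i\in\mathbb Z}e^{-\pi^2(i+1/2)^2/v}.$$
This exceeds $e^{-\pi^2/(4v)}$ for $v\le\pi$. Taking $v=(1-o(1))\ell_0T/2$ gives the asserted lower bound for $Ex_r^{j_*}$. Finally,
$$\Pr(1-x_r\le\theta^{3/4})\ge Ex_r^{j_*}-\exp(-\theta^{-7/12}),$$
and the last term is negligible. Q.E.D.

**Proof that $\limsup\sqrt\theta\log(1/(\kappa-1))\le\chi$.** Fix $\epsilon>0$.

We first bound the mass at infinity. By Lemma 3(c), we can choose a constant $r$ so that, with $n_0=\lceil r/\theta\rceil$, every state satisfies
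$$\mu_0P_{n_0\theta}1\ge\max\big(z_0/(m+\epsilon/2),\ e^{-r-1}\big).$$
Apply Lemma 4(b) to $1$ and $1_{\{\infty\}}$, divide, and use the Markov property. We find that, with probability $1-o(1)$ uniformly in the initial state,

$$z_n\le m+\epsilon\quad\text{for } n_0\le n\le n_2:=\lceil\theta^{-2}\rceil.\tag{11}$$

Put
$$T=\pi\sqrt{\frac m{2\alpha d\theta}},\qquad y=(d+2\epsilon)T,\qquad \ell_0=\frac{\alpha\theta}{m+\epsilon}.$$
Suppose that the event of Lemma 5 has just occurred, and count time from this moment. The state contains a term $\alpha\theta L(t,\cdot)$ with $e^y\le t<\infty$. Call this term, together with all terms that later descend from it by copying, the *young part*. Let $a_n$ be its mass and $\hat\mu_n$ its normalized distribution.

Consider an auxiliary process in which young IRT's are reinforced with probability exactly $q$. If we regard them as infinite, we see a realization of (1) with mass $b_n=a_n+z_n$ at infinity. Call this the *outer history*. The auxiliary process can be generated in three stages:

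- Draw the outer history.
- Label each of its infinite IRT's young with probability $a_n/b_n$.
- Draw the value of each young IRT from $\hat\mu_n$.

*The labels.* Fix an outer history that satisfies (11). The fraction $a_n/b_n$ changes only when an infinite IRT of that history is reinforced. It then makes a step as in Lemma 6, with $1-e^{-\ell}=\alpha\theta/b_{n+1}$. The total length of the steps before time $n$ is
$$\mathcal L_n=\log(b_n/b_0)-\sum_{i<n}\log(1-\theta_{k_i}).$$
Let $n_1$ be the first $n\ge n_0$ with $\mathcal L_n-\mathcal L_{n_0}\ge T$, or $n_2$ if that comes sooner.

If the length $T$ is not attained, then $b_{n_2}\le e^{T-(n_2-n_0)\theta_0}<\theta^{3/4}$. If it is attained, Lemma 6 applies from time $n_0$, because $\ell\ge\ell_0$ and $a_{n_0}\ge c\theta$. In either case $z_{n_1}\le\theta^{3/4}$ with conditional probability at least
$$\exp[-(1+o(1))\pi^2/(2\ell_0T)].$$

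*The values.* Fix the labels also. A reinforced young IRT replaces $\hat\mu_n$ by $(1-\rho)\hat\mu_n+\rho L(t_n,\cdot)$, where $\rho=\alpha\theta/a_{n+1}$. Summing $\rho\le-\log(1-\rho)$ shows that, for $n<n_1$, the weights used before time $n$ total at most
$$\log(a_n/a_0)-\sum_{i<n}\log(1-\theta_{k_i})\le\mathcal L_n+\log\frac1{\alpha\theta}\le T+O(\log(1/\theta)).$$
Choose $0<\delta\le1$ with $\varphi(-\delta)-1\le\delta(d+\epsilon)$. Each replacement multiplies $E\hat\mu_n(t^{-\delta})$ by $1+\rho(\varphi(-\delta)-1)$. Therefore, for $n<n_1$,
$$E\hat\mu_n(t^{-\delta})\le\theta^{-C}e^{-\delta y+\delta(d+\epsilon)T}=\theta^{-C}e^{-\delta\epsilon T}.$$

The true process can be coupled to the auxiliary one by withholding each young reinforcement with probability $1-u(t_n)/q\le Ct_n^{-\delta}$. The conditional probability that any is withheld before $n_1$ is $o(1)$, whatever the labels.

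*Conclusion.* Once $z\le\theta^{3/4}$, the probability that the next $n_2$ IRT's are all finite is at least
$$\prod_{j\ge0}\big(1-\theta^{3/4}(1-\theta_0)^j\big)\ge\exp(-C\theta^{-1/4}).$$
This brings $z$ below $\theta_0/16$. Thus the hypothesis of Lemma 2 holds with $H=4n_2$ and
$$-\log\varpi=(1+\epsilon)(d+2\epsilon)T+\frac{\pi^2(m+\epsilon)}{2\alpha\theta T}+o(\theta^{-1/2}).$$
By the choice of $T$, both $dT$ and $\pi^2m/(2\alpha\theta T)$ equal $\chi/(2\sqrt\theta)$. Since $\log\varphi(s)\sim\varphi'(1)(s-1)$ as $s\downarrow1$, Lemma 2 gives the claim on letting $\epsilon\to0$. Q.E.D.

## CHAPTER V

### Persistence of the Infinite IRT's; The Upper Bound for $\kappa-1$

We need a function that measures progress toward displacement, and that does not increase when a finite family loses its reinforcement and makes room for others.$^4$ For $0<x<1$ and $S\ge0$, let

$$W(x,S)=\begin{cases}S+\arccos\sqrt x-\sqrt{x(1-x)}&\text{if }S^2\le x(1-x),\\[2pt] \arctan(S/x)&\text{if }S^2\ge x(1-x).\end{cases}$$

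Note that $W(x,0)$ tends to $0$ as $x\to1$ and to $\pi/2$ as $x\to0$.

**Lemma 7.** *The function $W$ has a locally Lipschitz gradient, and $0<W_S\le1$. Moreover*

$$xW_x+SW_S\le0,\tag{12}$$

$$xW_x^2+W_S^2S_2\le W_S(1-x+S_2)\quad\text{whenever }S_2\ge S^2/(1-x).\tag{13}$$

**Proof.** In the first region, $W_S=1$ and $W_x=-\sqrt{(1-x)/x}$. So (12) holds, and (13) is an equality.

In the second region, put $\Omega=x^2+S^2\ge x$. Then $W_S=x/\Omega$ and $W_x=-S/\Omega$, so (12) is an equality. As $W_S\le1$, it suffices to check (13) at $S_2=S^2/(1-x)$. There it reduces to
$$S^2\le(x^2+S^2)(S^2+(1-x)^2),$$
which is the Cauchy–Schwarz inequality.

On the common boundary $\Omega=x$, and the values and gradients agree. Q.E.D.

Call a state *balanced* if $\mu(h)$ and $\mu(h^+)$ are both within $\epsilon_\theta$ of $m$. We have $\mu_0P_R1\ge z_0$. So by Lemmas 3(c) and 4(b), we can choose $\epsilon_\theta\to0$ such that, for each fixed $\delta'>0$,

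$$z_0\ge\delta'\quad\text{implies}\quad\Pr(\mu_{n_*}\text{ is not balanced})\le3\exp(-\theta^{-3/4}).\tag{14}$$

Fix $\epsilon,\delta\in(0,1/4)$, let $y\sqrt\theta$ be a positive constant, and put
$$s=1-\epsilon,\qquad\omega=\frac{(1-\epsilon)\pi d}{2y},\qquad\beta=\frac{2(1-\epsilon)m\omega}{\alpha\theta}.$$
Thus $\omega$ and $1/\beta$ are both of order $\sqrt\theta$. Define
$$\psi(t)=\tan\Big(\frac\omega d\min(\log_+t,\ y)\Big)\quad(t<\infty),\qquad\psi(\infty)=0 .$$
This function is bounded by $\tan((1-\epsilon)\pi/2)$. To a state $\mu$ we attach
$$b=\mu(h),\qquad\bar\mu=h\mu/b,\qquad x=z/b,\qquad S=\bar\mu(\psi),$$
$$X=\frac1z\int_{t<\infty}t^s\,d\mu,\qquad Y=X+\frac1\theta .$$
A prime marks values after one response, and $\Delta W=W(x',S')-W(x,S)$.

**Lemma 8.** *Let $\mu$ be balanced, with $x\ge\delta$ and $X<\infty$.*

*(a) $EX'\le(1-c\theta)X+C\theta$ and $E|X'-X|\le C\theta(1+X)$.*

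*(b) If also $x\le1-\delta$ and $X\le\theta e^{sy}$, then*
$$Ee^{\beta\Delta W}\le1-c\theta\qquad\text{and}\qquad E[e^{\beta\Delta W}Y']\le Y.$$

**Proof.** (a) We have $z\ge\delta m/2$, and the factor $1-\theta_k$ cancels from the ratio $X'$. There are three possibilities.

- A reinforced infinite IRT, which has probability $qz$, gives $X'-X=-(\alpha\theta/z)(1+O(\theta))X+O(\theta)$.
- A reinforced finite IRT $t$ gives $X'-X=(\alpha\theta/z)(1+O(\theta))\varphi(s)t^s+O(\theta)$.
- Non-reinforcement gives $X'-X=O(\theta)$.

Both claims follow, because $u\le q$ and $\varphi(s)<1$.

(b) With derivatives evaluated at $(x,S)$, let
$$f=W_x1_{\{\infty\}}+W_S\psi-(xW_x+SW_S),\qquad \Phi=W_S\big(1-x+\bar\mu(\psi^2)\big).$$
Then $|f|\le C$, $c\le\Phi\le C$, and $\bar\mu(f)=0$. By (12), $f\ge0$ at finite points. By Cauchy–Schwarz, $\bar\mu(\psi^2)\ge S^2/(1-x)$, so (13) gives $\bar\mu(f^2)\le\Phi$.

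Since $\mu(hf)=0$, $F_i(h)=O(\theta)$ and $b'=b+O(\theta)$, a response $t$ with outcome $k$ gives

$$\Delta W=\bar\mu'(f)+O(\theta^2)=\frac{\alpha\theta}b\,k\,L(hf)(t)+O(\theta^2).\tag{15}$$

Concavity of $h$ and $EZ=1$ imply $Qh\le h$. At finite $t$, where $f(t)\ge0$, it follows that
$$Q(hf)(t)\le h(t)f(t)+W_S\,Q\big(h\cdot(\psi-\psi(t))\big)(t).$$
At infinity, $Q(hf)=hf$.

The last term of the display is always $O(\omega)h(t)$, because $|\psi(tZ)-\psi(t)|\le C\omega$. For $\theta^{-2}<t<e^{y-B}$, Taylor's theorem and (v) show that it equals
$$-\omega W_S(1+\psi(t)^2)+O(\omega^2).$$
The other finite points have $\bar\mu$-mass at most
$$\frac{\mu(h)-\mu(h^+)}b+Xe^{-s(y-B)}=o(1).$$
Consequently
$$\mu Q(hf)\le-b\,\omega(\Phi-o(1)).$$
Likewise $Q(hf^2)\le(f^2+C\omega)h$, so $\mu Q(hf^2)\le b(\Phi+o(1))$.

Now $\beta\Delta W=O(\sqrt\theta)$ and $(L(hf))^2\le L(hf^2)$. Expanding the exponential and using (15), we obtain
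$$Ee^{\beta\Delta W}\le1+\beta\Lambda\theta\Big[-\omega(\Phi-o(1))+\frac{\beta\alpha\theta}{2b}(\Phi+o(1))\Big]+O(\theta^{3/2}).$$
Here $\beta\alpha\theta/(2b)=(1-\epsilon+o(1))\omega$, and $\beta\omega$ is a positive constant. This proves the first inequality. Together with (a), it gives
$$E[e^{\beta\Delta W}Y']\le(1-c\theta)Y+C\theta+C\theta^{3/2}(1+X)\le Y,$$
as claimed. Q.E.D.

**Lemma 9.** *Let $0<\chi'<\chi$ and $H=\lceil\exp(\chi'/\sqrt\theta)\rceil$. If the initial state is $\mu^\circ=\alpha\delta_\infty+(1-\alpha)F_1$, then $Ez_H\ge c$.*

**Proof.** Choose $\epsilon$ so that $(1-\epsilon)^2\chi-2\epsilon>\chi'$. We have
$$W(x,0)\le W(x,S)\le W(x,0)+(1-x)\|\psi\|.$$
So we can choose $\delta$, independently of $y$, such that
$$W\le\epsilon/2\ \text{ when }x\ge1-2\delta,\qquad W\ge(\pi-\epsilon)/2\ \text{ when }x<\delta .$$
Let $\mathcal T$ be the first $n\ge n_*$ at which $\mu_n$ is unbalanced or $x_n<\delta$. It suffices to prove that $\Pr(\mathcal T\le H)\to0$.

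By Lemmas 3 and 4(b), with probability tending to one, $z_n\ge\alpha/(2C_0)$ for all $n\le n_*$ and $z_{n_*}=m+o(1)$. Now apply (14) at each time up to $H$, with $\delta'=\min(\alpha/(2C_0),\delta m/2)$. Outside an event of vanishing probability, it follows that $x_{n_*}>1-\delta$, and that $\mu_{\mathcal T}$ is balanced if $\mathcal T\le H$.

From (1) we obtain
$$E\mu_{n+1}(t^s;t<\infty)\le(1+\theta)E\mu_n(t^s;t<\infty)+C\theta.$$
Use this up to time $n_*$, and Lemma 8(a) afterwards. The result is

$$E[Y_n;\ \mathcal T>n]\le Ce^R\qquad(n\ge n_*).\tag{16}$$

Since $R=o(\theta^{-1/2})$, Markov's inequality allows us to assume also that $Y_n<e^{\chi/\sqrt\theta}$ for $n_*\le n<\min(\mathcal T,H)$.

On what remains of the event $\mathcal T\le H$, consider the last passage of $x$ below $1-\delta$ before $\mathcal T$. The steps of $x$ are $O(\theta)$. So there are a time $n$ with $n_*\le n<\mathcal T$ and an integer $1\le j\le1+\chi/\epsilon$ such that

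$$\begin{gathered}x_n\ge1-2\delta,\qquad x_i\le1-\delta\ \ (n\le i<\mathcal T),\qquad x_{\mathcal T}<\delta,\\ e^{(j-1)\epsilon/\sqrt\theta}\le\max_{n\le i<\mathcal T}Y_i<e^{j\epsilon/\sqrt\theta}.\end{gathered}\tag{17}$$

Fix $n$ and $j$, and take $y=(j+1)\epsilon/(s\sqrt\theta)$. Let $\iota$ be the first time from $n$ on at which $Y\ge e^{(j-1)\epsilon/\sqrt\theta}$. Consider the process
$$e^{\beta(W_i-W_n)}\,Y_{\min(i,\iota)},\qquad i\ge n,$$
stopped when the hypotheses of Lemma 8(b) first fail. It is a nonnegative supermartingale: the second inequality of that lemma applies before $\iota$, and the first applies afterwards.

On (17) it is stopped at $\mathcal T$, with a value whose logarithm is at least
$$\frac{(j-1)\epsilon}{\sqrt\theta}+\beta\Big(\frac\pi2-\epsilon\Big)\ \ge\ (1-\epsilon)y+\frac{(1-\epsilon)^3\chi^2}{4\theta y}-\frac{2\epsilon}{\sqrt\theta}\ \ge\ \frac{(1-\epsilon)^2\chi-2\epsilon}{\sqrt\theta}.$$
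By (16), the probability of (17) is therefore at most
$$Ce^R\exp\big[-((1-\epsilon)^2\chi-2\epsilon)/\sqrt\theta\,\big].$$
The sum over $n\le H$ and over the boundedly many $j$ tends to zero. Q.E.D.

**Completion of the proof of Theorem 3.** Keep $\chi'$ and $H$ as above, and let $n_2=\lceil\theta^{-2}\rceil$. From any state, $n_2$ imposed reinforcements of infinite IRT's lead to a state $\mu'$ within $e^{-1/\theta}$ of $\mu^\circ$ in total variation.

Couple the processes started at $\mu'$ and $\mu^\circ$. While their responses and outcomes agree, the distance between the states is multiplied by at most $1-\theta_0$ at each step. So they ever disagree with probability at most $e^{-1/\theta}/\theta_0$. Lemma 9 and (4) now give $A_H(\mu',1)\ge c$. With $n=H+n_2$, we obtain for every $\mu$
$$\log A_n(\mu,1)\ge n_2\log(\Lambda\theta)+\log c\ge-\theta^{-3}.$$

On the other hand, for $w_0=\zeta/(2\Lambda)<1$,
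$$A_n(\mu,w_0)\le(1-\theta_0+\Lambda\theta w_0)^n\le e^{-n\theta_0/2}.$$
As a polynomial in $w$, $A_n$ has nonnegative coefficients, so $\log A_n$ is convex in $\log w$. With $\eta=\theta^{-5}/n\le1$ this gives
$$\log A_n(\mu,w_0^{-\eta})\ge-(1+\eta)\theta^{-3}+\eta n\theta_0/2\ge1 .$$
By Lemma 1(b), $\log\varphi(\kappa)\le C\theta^{-5}/H$. Hence $\kappa-1\le C\theta^{-5}e^{-\chi'/\sqrt\theta}$.

Since $\chi'<\chi$ was arbitrary, this and Chapter IV establish the limit in Theorem 3. The bound for the mean was proved in Lemma 5. Q.E.D.

## CHAPTER VI

### Applications

(i) *Random-ratio schedules.* Here $u\equiv q>0$. By (7), at every learning rate $\kappa$ is the root greater than 1 of
$$\alpha q\,EZ^\kappa=q+\zeta(1-q).$$
This is the familiar equation for a geometrically stopped product. Although Norman's small-$\alpha$ approximation has moments of all orders, $I$ does not, however small $\alpha$ may be.

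(ii) *Random-interval and DRL schedules.* For the former, $u(t)=1-e^{-t/\tau}$ and $q=1$. For the latter, $u=q1_{[\tau,\infty)}$. Both satisfy (v), and in both $u(t)/q\le\sqrt{t/\tau}$. Hence
$$Q^k1(t)\le\varphi(1/2)^{k-1}\sqrt{t/\tau}\qquad(k\ge1),$$
where $\varphi(1/2)<1$. If $\alpha q>\zeta$, substitution in (6) gives
$$m=\frac{\alpha q-\zeta}{q(1-\zeta)}-O(\tau^{-1/2}).$$
So Case B holds for all sufficiently large $\tau$. Norman's estimates of $\zeta$ all lie below $10^{-3}$, so the proviso $\alpha q>\zeta$ asks for very little timing ability.

If $\tau\to\infty$ and then $\zeta\to0$, the constant $\chi$ tends to $\pi\sqrt{2d}$, which depends only on the accuracy of copying. For the uniform distribution on $[5/6,7/6]$ that Norman used, this is about $.30$.

(iii) *DRL with limited hold.* Here $q=0$, and every moment is finite by Theorem 1. Thus an upper limit on reinforced IRT's, however generous, changes $\kappa$ from a number that may barely exceed 1 to infinity.

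Three matters are not settled here. I have not treated the borderline between Cases A and B. I have not shown that $1-I(t)$ is asymptotic to a multiple of $t^{-\kappa}$. In Case B I have bounded the mean IRT below, but have not found its order of magnitude.

## NOTES

$^1$ Formula (3) follows one distinguished line of descent, as in the size-biased trees of Lyons, Pemantle, and Peres (1995). The factor $\Gamma_n$ of Lemma 4 adapts the usual passage to unnormalized measures in the theory of interacting particles (Del Moral, 2004). For concentration on a Perron vector in related finite-state chains with long memory, see Bertoin and Minchev (2026).

$^2$ The missing mass is analogous to the condensate in Kingman's (1978) model of selection and mutation.

$^3$ The decreasing chain counts lines of descent. The argument adapts the standard duality between genetic drift and the coalescent of Kingman (1982).

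$^4$ The term $\arccos\sqrt x$ is Fisher's angular transformation. Inequality (13) plays the part of a Hamilton–Jacobi inequality in the method of Freidlin and Wentzell (1984).
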